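\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\htp}{^{\sf H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{\indent\bf A}

\begin{document}
\title{Capacity of Large Double-Scattering Multiple Access Channels with Local Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the ergodic multiple-input multiple-output (MIMO) multiple access channel in which each transmitter adapts its covariance matrix to its own channel and knows only the statistics of the others. The users fade independently, their number and the signal-to-noise ratio are fixed, and all dimensions are proportional to the number $N$ of receive antennas. For double-scattering fading with bounded correlation matrices of non-vanishing normalized trace, we prove that each transmitter may replace the other users by noise with a deterministic covariance matrix, which solves a fixed-point equation. Water-filling against this matrix comes within $O(1/N)$ nats of the sum-capacity, which is itself of order $N$. A weighted version does the same for the whole capacity region. Sharing $b$ nats of information about the channels raises the capacity by at most $O(1+\sqrt b)$. For the Rayleigh product channel with two or more users, order $N^2$ shared nats are necessary and sufficient for a gain of order $N$. The proofs rest on a deterministic equivalent for sums of independent, bounded, positive semidefinite random matrices that requires only a Poincar\'e inequality.
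\end{abstract}

\section{Introduction}
The double-scattering model \cite{gesbert} describes MIMO links whose rank is limited by the scatterers as well as by the antennas. Hoydis, Couillet and Debbah \cite{hcd,hcd2} found a deterministic equivalent for the mutual information of a multiple access channel (MAC) with this kind of fading. They used it to optimize the transmit covariance matrices when the transmitters know the channel statistics only. A terminal often knows more. Through reciprocity it can learn its own channel, but this tells it nothing about the channels of the other terminals. It must then choose its transmit directions without seeing the signals with which they will overlap. We ask what the capacity is under such \emph{local} channel knowledge, and how it is attained.

The two extreme kinds of knowledge are well understood. If every transmitter knows every channel, the problem is solved state by state \cite{tsehanly,yu}. If only statistics are known, the covariance matrices are deterministic and random matrix theory applies. This was carried out for the Kronecker MAC in \cite{cds} and, with an $O(1/N)$ optimality gap, for a Rician link in \cite{dumont}. Later work has given convergence rates and a central limit theorem for a double-scattering link \cite{zhangsong}, and has treated Gaussian channels with general correlation \cite{zhuang}.

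Local knowledge leads to the decentralized power control problem of Shamai and Telatar \cite{shamaitelatar}. The capacity region is a union over policies, that is, over functions from the local channel state to the input covariance \cite{dasnarayan}. The optimality conditions are coupled integral equations, with no explicit general solution even for single antennas. Viswanath, Tse and Anantharam \cite{vta} showed that a decentralized water-filling rule is asymptotically optimal when there are many users, each controlling one scalar power; see also \cite{shamaiverdu}. In that regime local knowledge is asymptotically as good as global knowledge. For a fixed number $K\ge2$ of transmitters with many antennas, we are not aware of a solution even to first order in $N$. There are two obstacles. The precoder depends on the channel, so the deterministic equivalents above do not apply. Moreover, global knowledge can be strictly better to first order, as we shall prove, so it does not supply a converse.

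In this paper, we solve the problem up to a vanishing gap, for independent users, fixed $K$, fixed signal-to-noise ratio (SNR) and proportionally large dimensions. Each transmitter solves a single-user problem in which deterministic matrices stand in for the other users. The resulting weighted sum-rate is within $O(1/N)$ nats of the optimum, and a formula with single-user expectations gives that optimum within $O(1)$ nats. Neither error is normalized by $N$. The results hold for a class of bounded Lipschitz functions of Gaussian vectors, specified in A1--A3 below. They cover the double-scattering model with bounded correlation matrices of non-vanishing normalized trace, whether a transmitter knows both of its scattering matrices, one of them or neither. We also bound what the transmitters can gain by sharing information.

The key idea is that independence and concentration are enough to decouple the users. Average the resolvent of the received covariance over all users but one, invert it, and subtract that user's covariance. Two applications of the Poincar\'e inequality show that the result is almost deterministic. This is a finite-dimensional form of subordination in operator-valued free probability \cite{voiculescu,bms}. The idea of differentiating the inverse of an averaged resolvent comes from \cite{voiculescu}, and was used for unitarily invariant matrices in \cite{bbcf}. Approximate freeness without invariance is known for Gaussian matrices \cite{bbvh}. Our version needs neither invariance nor an algebraic model, so it applies to matrices defined by an optimization problem.

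\section{System model}
A receiver with $N$ antennas observes $K$ transmitters, the $k$th of which has $n_k$ antennas:
\begin{align}
 y=\sum_{k=1}^K H_kx_k+z,\qquad z\sim\mathcal{CN}(0,\rho I).
\end{align}
Our main example is the double-scattering channel
\begin{align}\label{eq:ds}
 H_k=\frac1{\sqrt{N_kn_k}}\,R_k^{1/2}W_{1,k}S_k^{1/2}W_{2,k}T_k^{1/2}.
\end{align}
Here $R_k,S_k,T_k\succeq0$ are deterministic, and $W_{1,k}\in\CC^{N\times N_k}$ and $W_{2,k}\in\CC^{N_k\times n_k}$ have independent $\mathcal{CN}(0,1)$ entries.

More generally, let $H_k=F_k(s_k)$ with $s_k=(\xi_k,\zeta_k)$. The $2K$ vectors $\xi_k,\zeta_k$ are independent standard real Gaussian vectors of any finite dimension, possibly zero. They are drawn afresh at each channel use. The receiver knows $s=(s_1,\dots,s_K)$, and transmitter $k$ knows $\xi_k$. Thus it knows its own channel perfectly when $\zeta_k$ is absent, and it knows only statistics when $\xi_k$ is absent.

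A \emph{policy} $Q$ consists of measurable maps $Q_k(\xi_k)\succeq0$. It is \emph{admissible} if $\E\tr Q_k\le n_kP_k$ for all $k$. The capacity region is the closure of the set of rate vectors $r\ge0$ for which some admissible policy satisfies
\begin{align}\label{eq:region}
 \sum_{k\in\Sc}r_k\le I_\Sc(Q):=\E\log\det\Big(I+\frac1\rho\sum_{k\in\Sc}H_kQ_kH_k\htp\Big)
 \quad\text{for all }\Sc\subseteq\{1,\dots,K\}.
\end{align}
This is the standard expression (cf.\ \cite{shamaitelatar,dasnarayan}), and we use it as the definition. Rates are in nats per channel use.

The region is convex, so it is determined by the maxima of $\sum_k\mu_kr_k$ for positive weights. After relabeling and scaling, $1=\mu_1\ge\dots\ge\mu_K>\mu_{K+1}=0$. Put $\theta_j=\mu_j-\mu_{j+1}$. Since \eqref{eq:region} is a polymatroid \cite{tsehanly}, the maximum equals
\begin{align}\label{eq:cap}
 \Cc(\mu)=\sup_{Q\text{ admissible}}J_\mu(Q),\qquad
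 J_\mu(Q)=\sum_{j=1}^K\theta_jI_{\{1,\dots,j\}}(Q).
\end{align}
The sum-capacity is $\Cc(\mathbf 1)$.

\section{Main results}
We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{Re}\tr X\htp Y$. The first two theorems concern arbitrary independent random matrices $A_1,\dots,A_K\in\CC^{N\times N}$ with $0\preceq A_k\preceq aI$. For a deterministic matrix $\Omega\succ0$, define
\begin{align}
 h_k(\Omega)=\big[\E(\Omega+A_k)^{-1}\big]^{-1}-\Omega .
\end{align}

\begin{theorem}[Fundamental equations]\label{th:fund}
The system
\begin{align}\label{eq:fund}
 \Omega_k=\rho I+\sum_{l\ne k}h_l(\Omega_l),\qquad 1\le k\le K,
\end{align}
has exactly one positive definite solution. At this solution, $\bar G=\E(\Omega_k+A_k)^{-1}$ does not depend on $k$.
\end{theorem}

These are the subordination equations of \cite{voiculescu,bms}, written over the full matrix algebra. The next theorem shows that they describe the actual sum of the $A_k$. We say that $A_k$ is \emph{$\kappa$-concentrated} if
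\begin{align}\label{eq:poinc}
 \Var f(A_k)\le\frac\kappa N\,\E\|\nabla f(A_k)\|_F^2
\end{align}
for every real $C^1$ function $f$ on a neighborhood of $\{0\preceq A\preceq aI\}$ in the Hermitian matrices.

\begin{theorem}[Mutual information]\label{th:mi}
There is a constant $C$, depending only on $K,a,\rho$, with the following property. Let all $A_k$ be $\kappa$-concentrated, let $N\ge C\kappa^2$, and put $G=(\rho I+\sum_kA_k)^{-1}$. Then
\begin{align*}
 (i)\quad&\E\big\|\E[G\mid A_k]-(\Omega_k+A_k)^{-1}\big\|_F^2\le C\kappa^2/N\quad\text{for all }k,\\
 (ii)\quad&\Big|\E\log\det\Big(I+\frac1\rho\sum_kA_k\Big)-\bar I(A_1,\dots,A_K)\Big|\le C\kappa,
\end{align*}
where
\begin{align*}
 \bar I(A_1,\dots,A_K)=\sum_{k=1}^K\E\log\det(\Omega_k+A_k)+(K-1)\log\det\bar G-N\log\rho .
\end{align*}
\end{theorem}

We return to the MAC and make the following assumptions, for some $L\ge2$ and all $k$.

\begin{assumption}
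The numbers $\rho$, $P_k$ and $n_k/N$ lie in $[1/L,L]$.
\end{assumption}
\begin{assumption}
The map $F_k$ is $L/\sqrt N$-Lipschitz from the Euclidean to the Frobenius norm, $\|F_k\|\le L$ everywhere, and $\E\|H_k\|_F^2\ge N/L$.
\end{assumption}
\begin{assumption}
Fix any $\xi$, and let $H,\tilde H$ be independent copies of $F_k(\xi,\zeta_k)$. Then $\E\|H\Delta\tilde H\htp\|_F^2\le L\,\E\|H\Delta H\htp\|_F^2$ for every Hermitian $\Delta$.
\end{assumption}

A3 is automatic when the transmitter knows its own channel, since then $\tilde H=H$. Unless stated otherwise, $c$ and $C$ now denote positive constants that depend only on $K$ and $L$.

Given matrices $\Omega_{k,j}\succeq\rho I$ for $k\le j$ and numbers $\lambda_k>0$, let transmitter $k$ use
\begin{align}\label{eq:policy}
 Q_k(\xi_k)=\arg\max_{X\succeq0}\ \sum_{j\ge k}\frac{\theta_j}{\mu_k}\,
 \E\big[\log\det(\Omega_{k,j}+H_kXH_k\htp)\,\big|\,\xi_k\big]-\lambda_k\tr X .
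\end{align}
The maximizer is unique by Lemma~\ref{lem:lip} in the Appendix. With $h_k$ formed from $A_k=H_kQ_kH_k\htp$, we require
\begin{align}\label{eq:coupled}
 \Omega_{k,j}=\rho I+\sum_{l\le j,\ l\ne k}h_l(\Omega_{l,j}),\qquad
 \E\tr Q_k=n_kP_k,\qquad 1\le k\le j\le K .
\end{align}
The unknowns are deterministic, and each expectation involves a single user. Our main result is that this finite system solves \eqref{eq:cap} up to a vanishing error.

\begin{theorem}[Optimal decentralized precoding]\label{th:main}
Under A1--A3, the system \eqref{eq:policy}--\eqref{eq:coupled} has a solution for every $\mu$. Every solution satisfies
\begin{align*}
 (i)\quad&0\le\Cc(\mu)-J_\mu(Q)\le C/N,\\
 (ii)\quad&\Big|\Cc(\mu)-\sum_{j=1}^K\theta_j\bar I(A_1,\dots,A_j)\Big|\le C .
\end{align*}
\end{theorem}

The constant does not depend on $\mu$. Hence time-sharing among these policies comes within $C/N$, in each coordinate, of every point of the capacity region.

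\begin{remark}\label{rem:wf}
Indices $j$ with $\theta_j=0$ do not affect the policy and can be dropped. For the sum-capacity only $\Omega_k=\Omega_{k,K}$ remains. If transmitter $k$ knows its channel, \eqref{eq:policy} is then ordinary water-filling. The matrix $Q_k$ has the eigenvectors of $H_k\htp\Omega_k^{-1}H_k$, and an eigenvalue $x$ receives the power $(1/\lambda_k-1/x)^+$. The matrix $\Omega_k$ is in general smaller than the mean covariance $\rho I+\sum_{l\ne k}\E A_l$ of noise and interference.
\end{remark}

\begin{remark}
We do not claim that the coupled system has a unique solution, or that iterating it converges. Theorem~\ref{th:main} applies to whichever solution is found.
\end{remark}

Suppose next that all terminals also learn a random variable $Z$, generated from the current state $s$, with mutual information $\mathsf I(Z;s)\le b$. An example is a feedback message with at most $e^b$ values. Let $\Cc_b(\mu)$ be the supremum of $J_\mu$ over all such $Z$ and all admissible policies $Q_k(\xi_k,Z)$.

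\begin{theorem}[Value of coordination]\label{th:coord}
Under A1--A3, $\Cc_b(\mu)\le\Cc(\mu)+C(1+\sqrt b)$ for all $b\ge0$ and all $\mu$.
\end{theorem}

The channel \eqref{eq:ds} is unbounded, but this is easily handled. For a $p\times q$ matrix $W$, let $\hat W$ be obtained by capping its singular values at $2(\sqrt p+\sqrt q)$. Let $\hat H_k$ be \eqref{eq:ds} with both Gaussian factors capped.

\begin{cor}[Double-scattering MAC]\label{cor:ds}
Assume A1 and $N_k/N\in[1/L,L]$. Let $R_k,S_k,T_k$ have norm at most $L$ and trace at least $N/L$. Let each transmitter know either $H_k$ or any fixed subset of $\{W_{1,k},W_{2,k}\}$. Then Theorems~\ref{th:main} and~\ref{th:coord} hold for the channel \eqref{eq:ds}, with \eqref{eq:policy}, \eqref{eq:coupled} and $\bar I$ computed from $\hat H_k$. A transmitter that knows only $H_k$ uses the parameters for knowledge of both factors, applies \eqref{eq:policy} to $H_k$, and divides its covariance by $1+Ce^{-cN}$.
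\end{cor}

For other kinds of local knowledge, such as noisy channel estimates, A3 need not be checked if a first-order result is enough.

\begin{cor}[General local knowledge]\label{cor:gen}
Assume only A1 and A2, and subtract $\frac12N^{-1/5}\|X\|_F^2$ from the objective in \eqref{eq:policy}. For $N\ge C$, Theorem~\ref{th:main} then holds with both upper bounds replaced by $CN^{4/5}$.
\end{cor}

\subsection{The Rayleigh product channel}
Let $n_k=N$, $N_k=S$ and $P_k=P$, and let all correlation matrices be identities. Each transmitter knows its own channel. We fix $K,P,\rho$ and let $S/N\to\sigma\in(0,\infty)$. The eigenvalue distribution of $H_kH_k\htp$ then converges to a compactly supported law $\nu$ with mean $1$ and variance $1+1/\sigma$ \cite{muller}. In this case \eqref{eq:coupled} reduces to one scalar equation.

\begin{cor}[Rayleigh product channel]\label{cor:prod}
Put $\alpha=\alpha(\tau)=\int_{x>\tau}(1-\tau/x)\,d\nu(x)$. There is a unique $\tau>0$ such that $K\alpha<1$ and
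\begin{align}\label{eq:tau}
 \frac{\rho\,\alpha(1-\alpha)}{\tau(1-K\alpha)}=P .
\end{align}
With this $\tau$,
\begin{align}\label{eq:closed}
 \lim_{N\to\infty}\frac{\Cc(\mathbf 1)}N
 =K\int_{x>\tau}\log\frac x\tau\,d\nu(x)+K\log(1-\alpha)-\log(1-K\alpha).
\end{align}
\end{cor}

By Theorem~\ref{th:coord}, sharing $o(N^2)$ nats does not change this limit. The last result shows that the order $N^2$ is sharp. In particular, global knowledge is strictly better than local knowledge.

\begin{theorem}[Price of decentralization]\label{th:price}
For the Rayleigh product channel with $K\ge2$, there are $c,C>0$, depending on $K,P,\rho,\sigma$, such that $\Cc_{CN^2}(\mathbf 1)\ge\Cc(\mathbf 1)+cN$ for all large $N$.
\end{theorem}

\section{Examples}
We evaluate \eqref{eq:closed} in two cases that can be done by hand. For $K=1$ the last two terms cancel, and \eqref{eq:tau} becomes $\int(\rho/\tau-\rho/x)^+d\nu=P$. This is single-user water-filling. For $K\ge2$ each user still water-fills on its own eigenmodes, with $\rho$ replaced by $\rho(1-\alpha)/(1-K\alpha)$.

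Now fix the total power $\bar P=KP$ and let $K\to\infty$ in \eqref{eq:closed}. Let $x_+$ be the upper end of the support of $\nu$. Since $0<\alpha<1/K$, we have $\tau\to x_+$, and \eqref{eq:tau} gives $K\alpha\to\bar Px_+/(\rho+\bar Px_+)$. The integral in \eqref{eq:closed} lies between $\alpha$ and $\alpha x_+/\tau$, so the first two terms cancel in the limit. The capacity per receive antenna therefore tends to $\log(1+x_+\bar P/\rho)$. With statistical knowledge alone it is at most $\log(1+\bar P/\rho)$, by Jensen's inequality. For $S=N$ one has $x_+=27/4$ \cite{muller2}, so local knowledge is worth about $8.3$~dB over this bound. The corresponding edge for a square Rayleigh channel is $4$, or $6$~dB.

\section{Conclusion}
In a large MIMO MAC with independent, concentrated channels, the transmitters can be optimized separately once a few deterministic matrices are fixed. Under A1--A3, and for the double-scattering channels of Corollary~\ref{cor:ds}, this loses $O(1/N)$ nats, and a gain of order $N$ requires at least order $N^2$ nats of shared information. The constants depend on the number of users and on the SNR. Users with dependent channels and keyhole channels with a bounded number of scatterers are not covered. A provably convergent algorithm for \eqref{eq:coupled} with general correlation remains to be found.

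\section{Appendix}
By rescaling we take $\rho=1$, except in the proof of Corollary~\ref{cor:prod}. We use two standard facts about a standard Gaussian vector $g$ and an $\ell$-Lipschitz function $f$ \cite{blm}:
\begin{align}\label{eq:gauss}
 \Var f(g)\le\E|\nabla f(g)|^2,\qquad
 \E e^{t(f(g)-\E f(g))}\le e^{t^2\ell^2/2}.
\end{align}

Until the end of the proof of Theorem~\ref{th:mi}, constants depend only on $K$ and $a$, and $\beta=1+Ka$. For $\Omega\succ0$ put
\[
 U_k(\Omega)=(\Omega+A_k)^{-1}\big(\Omega+h_k(\Omega)\big)-I .
\]
Write $U=U_k(\Omega)$ and $\tilde U=U_k(\tilde\Omega)$. Then $\E U=0$, and $(\Omega+A_k)(I+U)=\Omega+h_k(\Omega)$ is deterministic. Expanding $\E(I+U)\htp(\Omega+A_k)(I+U)$ gives
\[
 h_k(\Omega)=\E U\htp\Omega U+\E(I+U)\htp A_k(I+U).
\]
Together with the operator convexity of the inverse, this yields
\begin{align}\label{eq:hb}
 0\preceq\E U\htp\Omega U\preceq h_k(\Omega)\preceq\E A_k .
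\end{align}
Expanding $\E(I+\tilde U)\htp[(\tilde\Omega+A_k)-(\Omega+A_k)](I+U)$ in the same way gives
\begin{align}\label{eq:hd}
 h_k(\tilde\Omega)-h_k(\Omega)=\E\,\tilde U\htp(\tilde\Omega-\Omega)U .
\end{align}
At any positive definite solution of \eqref{eq:fund}, the matrix $\Omega_k+h_k(\Omega_k)=I+\sum_lh_l(\Omega_l)$ does not depend on $k$. This matrix is $\bar G^{-1}$, and
\begin{align}\label{eq:sum}
 I\preceq\Omega_k\preceq\bar G^{-1}\preceq\beta I,\qquad
 \sum_k\Omega_k=I+(K-1)\bar G^{-1}.
\end{align}

\begin{lemma}[Stability]\label{lem:stab}
Let $(\Omega_k)$ be a positive definite solution of \eqref{eq:fund}. Suppose that $I\preceq\tilde\Omega_k\preceq\beta I$ and
\[
 \tilde\Omega_k=I+\sum_{l\ne k}h_l(\tilde\Omega_l)+E_k,\qquad\max_k\|E_k\|_F\le\epsilon\le1 .
\]
Then $\max_k\|\tilde\Omega_k-\Omega_k\|_F\le C\epsilon$.
\end{lemma}

\begin{IEEEproof}
Let $U_l=U_l(\Omega_l)$ and $\tilde U_l=U_l(\tilde\Omega_l)$. Define a linear map on $K$-tuples of matrices by $(\Lc X)_k=\sum_{l\ne k}\E\,\tilde U_l\htp X_lU_l$. By \eqref{eq:hd}, $(\mathrm{id}-\Lc)(\tilde\Omega-\Omega)=E$. It suffices to show that the powers of $\Lc$ decay geometrically.

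Call $w=(l_1,\dots,l_m)$ a word if consecutive letters differ. Put $V_w=U_{l_m}\cdots U_{l_1}$ and $\tilde V_w=\tilde U_{l_m}\cdots\tilde U_{l_1}$, using an independent copy of the pair $(U_l,\tilde U_l)$ in each position. Then
\[
 (\Lc^mX)_k=\sum_{w:\,l_1\ne k}\E\,\tilde V_w\htp X_{l_m}V_w .
\]
With $q=1-1/\beta$, \eqref{eq:hb} gives
\[
 \sum_{l\ne k}\E\,\tilde U_l\htp\tilde\Omega_l\tilde U_l\preceq\tilde\Omega_k-I-E_k\preceq\tilde\Omega_k,\qquad
 \sum_{l\ne k}\E\,U_l\htp\Omega_lU_l\preceq\Omega_k-I\preceq q\,\Omega_k .
\]
Insert $I\preceq\tilde\Omega_{l_m}$, respectively $I\preceq\Omega_{l_m}$, and sum over $l_m,l_{m-1},\dots$ in turn. This gives
\begin{align}\label{eq:words}
 \sum_{w:\,l_1\ne k}\E\,\tilde V_w\htp\tilde V_w\preceq\beta I,\qquad
 \sum_w\E\,V_w\htp V_w\preceq q^{m-1}\sum_lh_l(\Omega_l)\preceq\beta q^{m-1}I .
\end{align}
The matrix $U_l\bar G=(\Omega_l+A_l)^{-1}-\bar G$ is Hermitian, so $U_l=\bar GU_l\htp\bar G^{-1}$. Hence $V_w$ has the law of $\bar GV_{w'}\htp\bar G^{-1}$, where $w'$ is $w$ reversed. By \eqref{eq:sum} and \eqref{eq:words}, $\sum_w\E V_wV_w\htp\preceq\beta^3q^{m-1}I$. For any matrix $Y$, the Cauchy--Schwarz inequality now gives
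\[
 \langle Y,(\Lc^mX)_k\rangle^2
 \le\Big(\sum_{w:\,l_1\ne k}\E\|\tilde V_wY\|_F^2\Big)\Big(\sum_w\E\|X_{l_m}V_w\|_F^2\Big)
 \le K\beta^4q^{m-1}\|Y\|_F^2\max_l\|X_l\|_F^2 .
\]
Summing the Neumann series proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:fund}]
By \eqref{eq:hb}, the right side of \eqref{eq:fund} maps $\{I\preceq\Omega_k\preceq\beta I\text{ for all }k\}$ continuously into itself. Brouwer's theorem gives a solution. Lemma~\ref{lem:stab} with $\epsilon=0$ gives uniqueness. The claim about $\bar G$ was shown before \eqref{eq:sum}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:mi}]
\emph{Step 1: the effective noise is almost deterministic.} Fix $k$ and let $B=I+\sum_{l\ne k}A_l$. By tensorization of the variance, $B$ satisfies \eqref{eq:poinc} with $K\kappa$ in place of $\kappa$. For deterministic $0\preceq A\preceq aI$, put
\[
 \Psi(A)=\E(A+B)^{-1},\qquad\Theta_k(A)=\Psi(A)^{-1}-A,\qquad Y=(A+B)^{-1}-\Psi(A).
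\]
These functions extend smoothly to $A\succ-I$. Monotonicity of the inverse gives $I\preceq\Theta_k(A)\preceq\Psi(A)^{-1}\preceq\beta I$ and $\|Y\|\le1$. The derivative of $\Theta_k$ in a Hermitian direction $X$ is
\[
 \partial_X\Theta_k=\Psi^{-1}\E\big[(A+B)^{-1}X(A+B)^{-1}\big]\Psi^{-1}-X=\Psi^{-1}\E[YXY]\Psi^{-1}.
\]
Let $(X_i)$ be an orthonormal basis of the Hermitian matrices, so that $\sum_iX_iMX_i=(\tr M)I$ for every $M$. If $Y'$ is an independent copy of $Y$, then
\[
 \sum_i\|\E[YX_iY]\|_F^2=\E\sum_i\tr(X_iY'YX_iYY')=\E(\tr YY')^2 .
\]
For fixed $Y'$, the quantity $\tr YY'$ is a centered real function of $B$. Its gradient $-(A+B)^{-1}Y'(A+B)^{-1}$ has squared Frobenius norm at most $N$. Therefore $\E(\tr YY')^2\le K\kappa$, and $\sum_i\|\partial_{X_i}\Theta_k\|_F^2\le K\beta^4\kappa$ for every $A$.

Put $\tilde\Omega_k=\E\Theta_k(A_k)$ and $D_k=\Theta_k(A_k)-\tilde\Omega_k$. Apply \eqref{eq:poinc} to each coordinate of $\Theta_k$ and add the results:
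\begin{align}\label{eq:D}
 \E\|D_k\|_F^2\le\delta^2:=K\beta^4\kappa^2/N .
\end{align}

\emph{Step 2: proof of (i).} Below, $O(\delta)$ is a matrix of Frobenius norm at most $C\delta$. By independence,
\begin{align}\label{eq:cond}
 \E[G\mid A_k]=(\tilde\Omega_k+A_k+D_k)^{-1},\qquad
 \big\|\E[G\mid A_k]-(\tilde\Omega_k+A_k)^{-1}\big\|_F\le\|D_k\|_F .
\end{align}
Taking expectations and inverting gives $h_k(\tilde\Omega_k)=(\E G)^{-1}-\tilde\Omega_k+O(\delta)$. The first identity in \eqref{eq:cond} also gives $\tilde\Omega_k\E G+\E[A_kG]=I+O(\delta)$. Sum this over $k$ and use $\sum_kA_kG=I-G$. We obtain
\[
 \sum_k\tilde\Omega_k=I+(K-1)(\E G)^{-1}+O(\delta).
\]
The two relations together say that $\tilde\Omega_k=I+\sum_{l\ne k}h_l(\tilde\Omega_l)+O(\delta)$. If $N\ge C\kappa^2$, the error has Frobenius norm at most $1$. Lemma~\ref{lem:stab} then gives $\tilde\Omega_k=\Omega_k+O(\delta)$, and (i) follows from \eqref{eq:D} and \eqref{eq:cond}.

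\emph{Step 3: proof of (ii).} Replace every $A_k$ by $tA_k$, with $0\le t\le1$. The hypotheses remain valid. By Lemma~\ref{lem:stab}, the solution $\Omega_k(t)$ is Lipschitz in $t$, and so is $\bar G(t)$. By \eqref{eq:sum},
\[
 \sum_k\tr\big(\bar G\,\dot\Omega_k\big)+(K-1)\frac d{dt}\log\det\bar G=0
\]
for almost every $t$. Hence the derivative of $\bar I$ is $\sum_k\E\tr A_k(\Omega_k(t)+tA_k)^{-1}$. The derivative of the true mutual information is $\sum_k\E\tr A_k\E[G(t)\mid A_k]$. By (i) and $\|A_k\|_F\le a\sqrt N$, these differ by at most $C\kappa$. Both functions vanish at $t=0$, which proves (ii).
\end{IEEEproof}

To apply Theorem~\ref{th:mi} we need the policy \eqref{eq:policy} to be Lipschitz. This is not immediate, because its objective need not be strongly concave. Fix a user, drop the index $k$, and write $p_j=\theta_j/\mu_k$ for $j\ge k$. These weights sum to $1$. The gradient of the first term in \eqref{eq:policy} is
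\[
 M_\xi(X)=\sum_jp_j\E_\zeta\big[H\htp(\Omega_j+HXH\htp)^{-1}H\big].
\]
A maximizer $Q$ exists, since the linear penalty dominates at infinity. It satisfies
\begin{align}\label{eq:kkt}
 M_\xi(Q)\preceq\lambda I,\qquad M_\xi(Q)\,Q=\lambda Q,\qquad Q\preceq I/\lambda .
\end{align}
The first two relations are the optimality conditions on the semidefinite cone. The third follows from $\lambda Q=Q^{1/2}M_\xi(Q)Q^{1/2}$ and the general inequality
\begin{align}\label{eq:contr}
 X^{1/2}H\htp(B+HXH\htp)^{-1}HX^{1/2}\preceq I\qquad(B\succ0,\ X\succeq0).
\end{align}

\begin{lemma}[Regularity of the policy]\label{lem:lip}
Assume A2 and A3. Let $I\preceq\Omega_j\preceq\gamma I$ and $1/\gamma\le\lambda\le\gamma$. Then the maximizer in \eqref{eq:policy} is unique, and $\|Q(\xi)-Q(\xi')\|_F\le C|\xi-\xi'|/\sqrt N$, where $C$ depends only on $L$ and $\gamma$.
\end{lemma}

\begin{IEEEproof}
Let $Q,Q'$ be any maximizers for $\xi,\xi'$. Put $\Delta=Q-Q'$, $M=M_\xi(Q)$ and $M'=M_{\xi'}(Q')$. Let $d=|\xi-\xi'|/\sqrt N$ and $v^2=\E_\zeta\|H\Delta H\htp\|_F^2$, with $H=F(\xi,\zeta)$. All matrices being inverted lie between $I$ and $CI$. The resolvent identity and A2 therefore give
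\[
 \langle M-M_\xi(Q'),\Delta\rangle\le-cv^2,\qquad
 \|M-M_\xi(Q')\|_F\le Cv,\qquad
 \|M_\xi(Q')-M'\|_F\le Cd .
\]
By \eqref{eq:kkt}, $\langle M-M',\Delta\rangle=\langle\lambda I-M,Q'\rangle+\langle\lambda I-M',Q\rangle\ge0$. Consequently
\begin{align}\label{eq:v}
 v^2\le Cd\|\Delta\|_F,\qquad\|M-M'\|_F\le C(v+d).
\end{align}
The second relation in \eqref{eq:kkt} gives $\lambda\Delta=M\Delta+(M-M')Q'$. Substituting the adjoint of this identity into itself yields
\[
 \lambda^2\Delta=M\Delta M+MQ'(M-M')+\lambda(M-M')Q' .
\]
Write the two factors $M$ in $M\Delta M$ with independent copies of $\zeta$. Then A3 gives $\|M\Delta M\|_F\le L^2\E\|H\Delta\tilde H\htp\|_F\le Cv$. Hence $\|\Delta\|_F\le C(v+d)$. By \eqref{eq:v} this implies $\|\Delta\|_F\le Cd$. The case $\xi=\xi'$ gives uniqueness.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: a lower bound on $\lambda_k$.} Suppose that the matrix equations in \eqref{eq:coupled} hold and that the policy is admissible. Put $B_j=\Omega_{k,j}+A_k$. By \eqref{eq:hb}, $\E\tr B_j\le N+\sum_l\E\tr A_l\le CN$. By A2 and the Cauchy--Schwarz inequality,
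\[
 (N/L^2)^2\le\big(\E\tr(H_kH_k\htp)^{1/2}\big)^2\le\E\tr B_j\cdot\E\tr H_k\htp B_j^{-1}H_k .
\]
The trace of the first relation in \eqref{eq:kkt} now gives $\lambda_k\ge c_0$, where $c_0>0$ depends only on $K$ and $L$.

\emph{Step 2: existence.} Let $\lambda_*=\min(c_0/2,1/L)$. Consider the compact convex set defined by $\lambda_k\in[\lambda_*,1/P_k]$ and $I\preceq\Omega_{k,j}\preceq(1+KL^2/\lambda_*)I$. Map $\Omega_{k,j}$ to the right side of its equation. Map $\lambda_k$ to the point of its interval nearest to $\lambda_k+\E\tr Q_k/n_k-P_k$. By \eqref{eq:hb} and \eqref{eq:kkt}, the set is mapped into itself. The maximizers are unique and uniformly bounded, so they depend continuously on the parameters. By dominated convergence the map is continuous, and it has a fixed point.

If $\E\tr Q_k>n_kP_k$ at this point, then $\lambda_k=1/P_k$, which contradicts $Q_k\preceq I/\lambda_k$. So the policy is admissible, and Step~1 gives $\lambda_k>\lambda_*$. This excludes $\E\tr Q_k<n_kP_k$. Hence \eqref{eq:coupled} holds.

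\emph{Step 3: decoupling.} Take any solution. Then $c_0\le\lambda_k\le1/P_k$, so $Q_k$, $A_k$ and $\Omega_{k,j}$ have norm at most $C$. By Lemma~\ref{lem:lip} and A2, $A_k$ is a $C/\sqrt N$-Lipschitz function of $s_k$. By \eqref{eq:gauss}, it is $\kappa$-concentrated with $\kappa\le C$. All quantities in the theorem are $O(N)$, so we may assume that $N$ is large. Put
\[
 G_j=\Big(I+\sum_{k\le j}A_k\Big)^{-1},\qquad
 e_{k,j}=\E[G_j\mid s_k]-(\Omega_{k,j}+A_k)^{-1}.
\]
Theorem~\ref{th:mi} gives $\E\|e_{k,j}\|_F^2\le C/N$. By Theorem~\ref{th:fund}, the mean $\bar e_j=\E e_{k,j}$ does not depend on $k$. Therefore the single matrix $e_j=\bar e_j+\sum_{k\le j}(e_{k,j}-\bar e_j)$ satisfies
\begin{align}\label{eq:e}
 \E[e_j\mid s_k]=e_{k,j}\quad\text{for all }k\le j,\qquad\E\|e_j\|_F^2\le C/N .
\end{align}

\emph{Step 4: competitors may be assumed bounded.} Define
\[
 \Lambda(Q')=J_\mu(Q')-\sum_k\mu_k\lambda_k(\E\tr Q'_k-n_kP_k).
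\]
Then $\Lambda(Q)=J_\mu(Q)$, and $J_\mu(Q')\le\Lambda(Q')$ for admissible $Q'$. Let $X$ be $Q'_k$ with its eigenvalues capped at $1/\lambda_k$. Then $Q'_k-X=\lambda_kX^{1/2}(Q'_k-X)X^{1/2}\succeq0$. By concavity and \eqref{eq:contr}, for every $B\succ0$,
\[
 \log\det(B+H_kQ'_kH_k\htp)-\log\det(B+H_kXH_k\htp)\le\lambda_k\tr(Q'_k-X).
\]
The terms of $J_\mu$ that contain user $k$ have total weight $\mu_k$. So capping does not decrease $\Lambda$. It suffices to bound $\Lambda(Q')-\Lambda(Q)$ when $Q'_k\preceq I/\lambda_k$ for all $k$.

\emph{Step 5: the converse.} Put $\Delta_k=H_k(Q'_k-Q_k)H_k\htp$ and $\Sigma_j=\sum_{k\le j}\Delta_k$. The function $\log\det$ is strongly concave on $\{I\preceq B\preceq CI\}$ in the Frobenius norm. Hence
\[
 J_\mu(Q')-J_\mu(Q)\le\sum_j\theta_j\E\big[\langle G_j,\Sigma_j\rangle-c\|\Sigma_j\|_F^2\big].
\]
By \eqref{eq:kkt},
\begin{align}\label{eq:vi}
 \lambda_k\tr(Q'_k-Q_k)\ge\langle M_{\xi_k}(Q_k),Q'_k-Q_k\rangle .
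\end{align}
Since $Q'_k-Q_k$ is a function of $\xi_k$, the mean of the right side is $\sum_{j\ge k}(\theta_j/\mu_k)\E\langle(\Omega_{k,j}+A_k)^{-1},\Delta_k\rangle$. Since $\Delta_k$ is a function of $s_k$, \eqref{eq:e} gives
\begin{align*}
 \Lambda(Q')-\Lambda(Q)
 &\le\sum_j\theta_j\E\Big[\sum_{k\le j}\langle e_{k,j},\Delta_k\rangle-c\|\Sigma_j\|_F^2\Big]\\
 &=\sum_j\theta_j\E\big[\langle e_j,\Sigma_j\rangle-c\|\Sigma_j\|_F^2\big]
 \le\sum_j\theta_j\frac{\E\|e_j\|_F^2}{4c}\le\frac CN .
\end{align*}
This proves (i). Part (ii) follows from (i) and Theorem~\ref{th:mi}(ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:coord}]
Since $\Cc_b(\mu)\le CN$, we may assume that $N$ is large. Keep $Q$, $G_j$ and $e_{k,j}$ from the previous proof, and let $Q'_k=Q'_k(\xi_k,Z)$. Step~4 and \eqref{eq:vi} hold pointwise, so they still apply. In particular we may assume $\|Q'_k-Q_k\|_F\le C\sqrt N$. Put $X_{k,j}=H_k\htp G_jH_k$. Concavity and \eqref{eq:vi} give
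\[
 \Lambda(Q')-\Lambda(Q)\le\sum_j\theta_j\sum_{k\le j}
 \E\big\langle X_{k,j}-\E[X_{k,j}\mid\xi_k]+\E[H_k\htp e_{k,j}H_k\mid\xi_k],\ Q'_k-Q_k\big\rangle .
\]
The terms containing $e_{k,j}$ contribute at most $C$, by the Cauchy--Schwarz inequality.

For the rest we use the change of measure of \cite{xuraginsky}. Let $\eta$ collect all Gaussian variables other than $\xi_k$, and put $\phi=\langle X_{k,j}-\E[X_{k,j}\mid\xi_k],Q'_k-Q_k\rangle$. The matrix $X_{k,j}$ is $C/\sqrt N$-Lipschitz in $s$. So for fixed values of $(\xi_k,Z)$, the function $\phi$ is $C$-Lipschitz in $\eta$, and it is centered under the Gaussian law. The relative entropy of the law of $(\xi_k,Z,\eta)$ with respect to the product of the laws of $(\xi_k,Z)$ and $\eta$ is $\mathsf I(\eta;Z\mid\xi_k)\le b$. The Donsker--Varadhan inequality and \eqref{eq:gauss} give $t\,\E\phi\le b+Ct^2$ for all $t>0$. Hence $\E\phi\le C\sqrt b$.
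\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:ds}]
The map $W\mapsto\hat W$ is the Frobenius projection onto a spectral-norm ball. It is therefore $1$-Lipschitz, and it commutes with unitary multiplication on either side. Splitting $W$ into real and imaginary parts gives $\E\|W\|\le\sqrt2(\sqrt p+\sqrt q)$ \cite{davidson}. By \eqref{eq:gauss}, $\Pr(\hat W\ne W)\le e^{-cN}$.

It follows that $\hat H_k$ is bounded by $C$ and is $C/\sqrt N$-Lipschitz. Invariance gives $\E\hat WX\hat W\htp=u(\tr X)I$ with $u=\E\|\hat W\|_F^2/(pq)$. This number is positive and tends to $1$, so $u\ge c$. Hence $\E\|\hat H_k\|_F^2\ge c\tr R_k\tr S_k\tr T_k/(N_kn_k)\ge cN$. This proves A2 with a larger $L$.

If both factors are known, A3 is automatic. Otherwise, given $\xi_k$, write $\hat H_k=BD$, where $B$ ends with the rightmost unknown factor and $D$ is known. The $q\times q$ matrix $Y=B\htp B$ is unitarily invariant in law. For $q\ge2$, $\E[Y\otimes Y]$ is thus a linear combination of the identity and the swap, and two traces determine the coefficients. With $X=D\Delta D\htp$, this gives
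\[
 \E\|\hat H_k\Delta\hat H_k\htp\|_F^2=\E\tr(YXYX)
 =\frac{\E[q(\tr Y)^2-\tr Y^2]\,\|X\|_F^2+\E[q\tr Y^2-(\tr Y)^2]\,(\tr X)^2}{q(q^2-1)} .
\]
Since $\tr Y^2\le(\tr Y)^2\le q\tr Y^2$, the right side is at least $\frac12(\E\tr Y/q)^2\|X\|_F^2$. This is half the left side of A3. For $q=1$, A3 is Jensen's inequality.

Let $\mathcal B$ be the event that some factor is changed by capping. For any admissible policy, possibly depending on $Z$, the integrand in \eqref{eq:region} is at most
\[
 N\log\big(1+\max_k\|H_k\|^2\big)+N\log\Big(1+\sum_k\tr Q_k\Big).
\]
By $\log(1+x)\le\sqrt x$ and the Cauchy--Schwarz inequality, its integral over $\mathcal B$ is at most $Ce^{-cN}$. The same holds for $\hat H_k$. So $J_\mu$ differs by at most $Ce^{-cN}$ between the two channels, uniformly over admissible policies, and both theorems carry over.

Finally, suppose that a transmitter knows only $H_k$. The upper bounds for knowledge of both factors still apply. Its rule agrees with the capped policy outside $\mathcal B$, and it is bounded by $1/\lambda_k$. Division by $1+Ce^{-cN}$ therefore makes it admissible, at an exponentially small cost in rate.
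\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:gen}]
Let $\epsilon=N^{-1/5}$. The first two relations in \eqref{eq:kkt} now hold with $M_\xi(Q)-\epsilon Q$ in place of $M_\xi(Q)$, and the third follows as before. In the proof of Lemma~\ref{lem:lip}, the optimality conditions give $\epsilon\|\Delta\|_F^2\le\langle M-M',\Delta\rangle\le Cd\|\Delta\|_F$. Thus the lemma holds with $C/\epsilon$ in place of $C$, without A3.

Now follow the proof of Theorem~\ref{th:main}. Step~1 gives $\lambda_k+\epsilon P_k\ge c_0$, so $\lambda_k$ is bounded below for large $N$. Steps~2 and~4 are unchanged. In Step~3 we have $\kappa\le CN^{2/5}$, so Theorem~\ref{th:mi} applies for large $N$, with errors $CN^{-1/5}$ and $CN^{2/5}$. Inequality \eqref{eq:vi} acquires the term $-\epsilon\langle Q_k,Q'_k-Q_k\rangle$, whose size is at most $C\epsilon N=CN^{4/5}$. This is the largest of the errors.
\end{IEEEproof}

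\begin{IEEEproof}[Proof of Corollary~\ref{cor:prod}]
The function $\alpha$ is continuous and nonincreasing, so $\{\tau>0:K\alpha<1\}$ is an interval $(\tau_0,\infty)$. On this interval the left side of \eqref{eq:tau} is continuous, strictly decreasing while positive, and eventually zero. It tends to infinity as $\tau\downarrow\tau_0$. Indeed, either $\tau_0=0$, or else $K\ge2$ and $K\alpha\to1$. Hence \eqref{eq:tau} has a unique solution.

The same argument applies to the mean eigenvalue distribution $\nu_N$ of $\hat H_k\hat H_k\htp$. With $\tau$ and $\alpha$ computed from $\nu_N$, set
\[
 \omega=\frac{\rho(1-\alpha)}{1-K\alpha},\qquad\Omega_k=\omega I,\qquad\lambda_k=\frac\tau\omega .
\]
By Remark~\ref{rem:wf}, $A_k=\omega(\hat H_k\hat H_k\htp/\tau-I)^+$ and $\E\tr Q_k=N\omega\alpha/\tau=NP$. Unitary invariance gives $\E(\omega I+A_k)^{-1}=(1-\alpha)\omega^{-1}I$. Hence $h_k(\omega I)=\omega\alpha(1-\alpha)^{-1}I$, and \eqref{eq:coupled} holds. Substitution shows that $\bar I/N$ is the right side of \eqref{eq:closed} with $\nu_N$ in place of $\nu$.

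The measures $\nu_N$ have uniformly bounded supports and converge weakly to $\nu$. By the strict monotonicity above, the solutions of \eqref{eq:tau} converge as well. Corollary~\ref{cor:ds} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:price}]
By the proof of Corollary~\ref{cor:ds} we may work with the capped channel, which we denote by $H_k$. Take the policy of the previous proof, whose sum-rate is at least $\Cc(\mathbf 1)-C/N$. With $G=(I+\sum_kA_k)^{-1}$, put
\[
 Y=Q_1^{1/2}H_1\htp GH_1Q_1^{1/2},\qquad D=Y-\E[Y\mid s_1].
\]
By \eqref{eq:contr}, $0\preceq Y\preceq I$, and so $\|D\|\le1$. We first show that $\E\|D\|_F^2\ge cN$.

Let $x$ be a uniformly chosen eigenvalue of $A_1$. It is bounded and converges in law. Its limit is not constant, because $\alpha>0$ and $\nu$ is not a point mass. Theorem~\ref{th:mi}(i) gives
\begin{align}\label{eq:Dn}
 \E\|D\|_F^2=\E\tr(A_1GA_1G)-N\,\E\frac{x^2}{(\omega+x)^2}+O(1).
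\end{align}
The function $f(t)=\E\tr A_1(I+tA_1+\sum_{k\ge2}A_k)^{-1}$ is convex, and the first term on the right of \eqref{eq:Dn} is $-f'(1)$. Put $h(w,t)=1/\E[(w+tx)^{-1}]-w$. For the matrices $tA_1,A_2,\dots,A_K$, equation \eqref{eq:fund} is solved by $\Omega_1=w_1I$ and $\Omega_2=\dots=\Omega_K=w_2I$, provided that
\[
 w_1=1+(K-1)h(w_2,1),\qquad w_2=1+h(w_1,t)+(K-2)h(w_2,1).
\]
For $t\in[1,2]$, $w\in[1,C]$ and large $N$, both derivatives
\[
 \partial_wh=\frac{\Var[(w+tx)^{-1}]}{(\E[(w+tx)^{-1}])^2},\qquad
 \partial_th=\frac{\E[x(w+tx)^{-2}]}{(\E[(w+tx)^{-1}])^2}
\]
are at least some $c_1>0$. Take $t=1+u$ with $0<u\le1$, and iterate the two equations from $(\omega,\omega)$, which is the solution for $t=1$. The iterates increase and are bounded, so they converge to the solution. Two iterations already give $w_1\ge\omega+c_1^2u$. By Theorem~\ref{th:mi}(i), $f(t)=N\,\E[x/(w_1+tx)]+O(1)$. Therefore
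\[
 -f'(1)\ge\frac{f(1)-f(1+u)}u\ge N\,\E\frac{x(x+c_1^2)}{(\omega+x)^2}-CuN-\frac Cu .
\]
For a small fixed $u$, \eqref{eq:Dn} gives $\E\|D\|_F^2\ge cN$ for all large $N$.

Fix $0<\delta\le1/4$. The spectral-norm unit ball of the Hermitian matrices has a $\delta$-net with at most $(3/\delta)^{N^2}$ points. Let $Z$ be a point of this net within $\delta$ of $D$, so that $\mathsf I(Z;s)\le N^2\log(3/\delta)$. Put $X=(Z-\delta I)/2$. Then $D/2-\delta I\preceq X\preceq D/2$. Let transmitter~$1$ use $Q_1^{1/2}(I+X)Q_1^{1/2}$, and leave the others unchanged. This policy is admissible because $\E[D\mid s_1]=0$. The sum-rate increases by
\[
 \E\log\det(I+Y^{1/2}XY^{1/2})
 \ge\E\log\det\big(I+\tfrac12Y^{1/2}DY^{1/2}\big)-4\delta N
 \ge\tfrac14\E\|D\|_F^2-4\delta N .
\]
The last step uses $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, and $\E\tr YD=\E\|D\|_F^2$. A small fixed $\delta$ proves the theorem.
\end{IEEEproof}

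\end{document}
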